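\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pb}{\bar{\mathbf{P}}}
\newcommand{\Ph}{\hat{\mathbf{P}}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}
\newtheorem{coro}{Corollary}

\title{Minimax Optimal Model Fitting on Egocentrically Sampled Partial Networks without Spectral Assumptions}
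\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network surveys often record the links of only $n$ sampled subjects out of $N$, so the subnetwork among the remaining subjects is never seen. Existing guarantees for spectral imputation of this subnetwork assume a well-conditioned model of fixed rank and a sufficiently dense sample. We show that none of these conditions is needed when the subjects are sampled at random, even with unknown unequal probabilities of bounded ratio. For every probability matrix with entries at most $p$, where $np\ge1$, the estimator of Chan and Li with degree trimming and a thresholded rank has mean squared error at most a constant times $kp/n$ plus the best rank-$k$ approximation error, for all $k\ge 1$ at once. The bound has no logarithmic factor. A matching lower bound determines the minimax rate for every prescribed decay of the singular values and every sparsity level. For rank $K$ this rate is $\min\{p^2,Kp/n\}$. Under uniform sampling with $np\ge\log N$, the threshold can be read off the observed degrees. Under the original assumptions of Chan and Li, the same analysis reduces their Frobenius error bound by a factor of at least $N/n$.
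\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Random network models describe relational data through a matrix of connection probabilities. An estimate of this matrix is the starting point for predicting links and for many downstream analyses. When the whole network is observed, singular value thresholding estimates any probability matrix that is close to one of low rank, and it needs no information about eigenvalue gaps or eigenvectors \citep{chatterjee2015,xu2018}.

Survey data are rarely complete. Under \emph{egocentric sampling}, $n$ of the $N$ subjects report all of their links, and nothing is recorded about a pair of unsampled subjects \citep{handcock2010}. An entire diagonal block of the adjacency matrix is then missing. When $n\ll N$, this block is almost the whole matrix.

\citet{li2023} proposed a subspace estimation (SE) method for this problem. \citet{chan2023} introduced the low-rank estimation (LE) method and proved that its estimate of the missing block satisfies
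\begin{equation}\label{eq:old}
\norm{\Ph_{22}-\M P_{22}}_F\lesssim\sqrt K\Big(\Big(\frac Nn\Big)^{3/2}\sqrt{KNp^*}+\frac{N^2}{n^2}\log n\Big),
\end{equation}
where $K$ is the rank and $p^*$ is the largest connection probability. They assume that the model and its sampled block both have rank exactly $K$, that all their nonzero singular values have the largest possible order, and that $np^*\gtrsim\log n$. They left open the theory for approximately low-rank models and for SE. The best bound we know for LE is due to \citet{kumar2026}, whose predictive subsampling estimator coincides with LE on the missing block. They obtain the order $N\sqrt{p^*/n}$ under uniform sampling, for fixed rank, bounded condition number, entries all of the same order, and $np^*\gtrsim\log n$. Missing blocks have also been studied outside network analysis, under gap or signal strength conditions on the singular values \citep{cai2016,bai2021,yan2024,zheng2024}. \citet{sun2026} avoid low rank by assuming a twice differentiable graphon, and give entrywise rates for a local regression method. In numerical linear algebra, \citet{bmr2026} prove spectral norm bounds, with logarithmic factors, for a truncated Nystr\"om approximation of indefinite matrices with bounded entries.

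This paper determines the optimal Frobenius error without any assumption on the rank, the eigenvalues or the eigenvectors of the model. Our main result is an oracle inequality for a thresholded version of LE that holds for every probability matrix, which answers the question about approximately low-rank models. It contains no logarithm and allows sampling probabilities that are unequal, unknown and related to the model. We prove that it is minimax optimal for every decay profile of the singular values, and we give a data-driven choice of the threshold. Finally, for a fixed sample, we replace \eqref{eq:old} by $N\sqrt{Kp^*/n}$ for both LE and SE.

\section{METHODOLOGY}

\subsection{Setup}

\paragraph{Notations.} For a real or complex matrix $\M M$, let $\M M^\top$, $\M M^*$ and $\M M^+$ be its transpose, conjugate transpose and Moore--Penrose inverse. Its singular values are $\sigma_1(\M M)\ge\sigma_2(\M M)\ge\cdots$, and its spectral and Frobenius norms are $\norm{\M M}$ and $\norm{\M M}_F$. The matrix $\M M_\tau$ keeps only the terms of the singular value decomposition (SVD) of $\M M$ whose singular values exceed $\tau$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\sim b$ if $a\lesssim b\lesssim a$. Let $[N]=\{1,\dots,N\}$.

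Let $\M P\in[0,1]^{N\times N}$ be symmetric. The adjacency matrix $\M A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Put
$$p^*=\max_{i,j}P_{ij},\qquad \rho=\max_i\frac1N\sum_{j\ne i}P_{ij}\le p^*.$$
The sample $S\subset[N]$ has size $n$, where $2\le n\le N-2$, and is independent of $\M A$. Set $m=N-n$. Using the index $1$ for $S$ and the index $2$ for its complement, write
$$\M A=\begin{pmatrix}\M A_{11}&\M A_{12}\\ \M A_{21}&\M A_{22}\end{pmatrix},\qquad
\M P=\begin{pmatrix}\M P_{11}&\M P_{12}\\ \M P_{21}&\M P_{22}\end{pmatrix}.$$
We observe $S$ and $\M A_{\mathrm{obs}}=(\M A_{11},\M A_{12})$. The main target is $\M P_{22}$.

\subsection{Thresholded Low-rank Estimation (TLE) Algorithm}

LE rests on the identity $\M P_{22}=\M P_{21}\M P_{11}^+\M P_{12}$, which holds when $\rank(\M P_{11})=\rank(\M P)$ \citep{owen2009}. It replaces $\M P_{12}$ by $\M A_{12}$ and $\M P_{11}$ by the rank-$K$ truncated SVD of $\M A_{11}$. For a general $\M P$ the identity fails, and $\M P_{11}^+$ can be arbitrarily large. We therefore compare the estimator with a Schur complement that is shifted in the imaginary direction.

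\begin{lemma}\label{lem:stable}
Let $\left(\begin{smallmatrix}\M M&\M Q\\ \M Q^\top&\M R\end{smallmatrix}\right)$ be real and symmetric. For $\tau>0$, put $z=\mathrm i\tau$ and
\begin{equation}\label{eq:Delta}
\De=\M R-\M Q^\top(\M M-z\M I)^{-1}\M Q.
\end{equation}
Let $\M B$ be a real matrix, not necessarily symmetric, with $\norm{\M B-\M M}\le\tau/2$. Set $\M F=(\M B_\tau)^+$ and $\hat K=\rank(\M F)$. Then
\begin{enumerate}
\item[(a)] $\norm{\M Q^\top\M F\M Q-\M R}_F\le6\norm\De_F$;
\item[(b)] $\norm{\M F\M Q}_F^2$ and $\norm{\M F^\top\M Q}_F^2$ are at most $7\hat K^{1/2}\norm\De_F/\tau$;
\item[(c)] $\norm{(\M Q+\M E)^\top\M F(\M Q+\M E)-\M R}_F\le13\norm\De_F+2\hat K^{1/2}\norm{\M E}^2/\tau$ for every real $\M E$.
\end{enumerate}
\end{lemma}

The lemma needs no eigenvalue gap at $\tau$. It suggests keeping exactly those singular values of $\M A_{11}$ that lie above the noise level. In the following algorithm, $\kappa$ is a sufficiently large universal constant, specified after Lemma~\ref{lem:conc}.

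\begin{algo}[TLE imputation]\label{algo:TLE}
The inputs are $\M A_{11}$, $\M A_{12}$ and a degree level $d\ge1$.
\begin{enumerate}
\item Form $\M B$ from $\M A_{11}$ by setting to zero the row and column of each node with more than $12d$ neighbors in $S$.
\item Compute $\M B_\tau$ for $\tau=\kappa\sqrt d$.
\item Compute $\M A_{12}^\top(\M B_\tau)^+\M A_{12}$.
\item Truncate its entries to $[0,1]$, set its diagonal to zero, and return the result as $\Ph_{22}$.
\end{enumerate}
\end{algo}

As with LE, the only decomposition needed is one SVD of an $n\times n$ matrix. Complex numbers appear only in the analysis.

\subsection{Connections to Earlier Methods}

Step 3 is the formula of \citet{chan2023}. Step 1 is the degree trimming of \citet{feige2005} and \citet{le2017}, and Step 2 is the thresholding rule of \citet{chatterjee2015}. Thresholding the core of a skeleton or Nystr\"om approximation appears in \citet{chiu2013} and \citet{bmr2026}. The latter work is the closest to ours in that it also dispenses with spectral assumptions. A spectral norm bound of its type, applied to $\M A$ and followed by thresholding, can be expected to give the dense, uniformly sampled case of our upper bound up to logarithmic factors.

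Our contribution lies in the analysis, which yields the exact order at every sparsity level. Lemma~\ref{lem:stable} reduces the error to $\norm\De_F$. We then bound each entry of $\De$ by adding its two nodes to the sample, which avoids matrix concentration over the choice of $S$. The resolvent identities in these two steps are standard in random matrix theory \citep{bgk2016}. Our bound on the diagonal of a low-rank approximation uses the observation that bounded entries spread out the leading eigenvectors, as in \citet{bddmr2024}.

\subsection{Other Considerations}\label{sec:other}

\textbf{Choosing $d$ from the data.} If an upper bound $p\ge p^*$ is known, we take $d=\max\{1,np\}$. Otherwise, let $\hat d$ be the smallest power of two such that
\begin{equation}\label{eq:dhat}
\hat d\ge4\max_{i\in[N]}\sum_{s\in S}A_{si}+15\log N.
\end{equation}
With this choice Step 1 removes nothing, so Steps 1--3 are LE with a data-driven rank.

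\textbf{Full matrix recovery.} Replace the missing block of $\M A$ by zeros. Apply Steps 1 and 2 to the resulting $N\times N$ matrix, with degrees counted in that matrix and with level $Nd/n$, and truncate the entries to $[0,1]$. Keep the three observed blocks and insert $\Ph_{22}$ as the fourth. We call the result $\Ph$.

\section{THEORETICAL PROPERTIES OF THE TLE ESTIMATOR}\label{sec:theory}

Our main theorem has one assumption, and it concerns the sampling design. Let $\nu$ be the distribution of $S$ on the $n$-element subsets of $[N]$. All proofs are in Appendix~\ref{sec:proofs}.

\begin{ass}[Balanced design]\label{ass:design}
For some $\gamma\ge1$, we have $\nu(S)\le\gamma\,\nu(S')$ whenever $|S\cap S'|=n-1$.
\end{ass}

\begin{rem}
Uniform sampling has $\gamma=1$. The weighted design $\nu(S)\propto\prod_{i\in S}w_i$ has $\gamma=\max_iw_i/\min_iw_i$. The weights may depend on $\M P$, for example through expected degrees or community labels. The algorithm uses neither $\nu$ nor $\gamma$.
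\end{rem}

We measure the complexity of a model by
$$\cR(\M P,d)=\min_{1\le k\le N}\Big\{\frac{kd}{n^2}+\frac1{N^2}\sum_{l>k}\sigma_l(\M P)^2\Big\}.$$

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, under \ref{ass:design}, for every symmetric $\M P\in[0,1]^{N\times N}$ and every $d\ge\max\{1,np^*\}$, Algorithm~\ref{algo:TLE} satisfies
$$\frac1{N^2}\,\E\norm{\Ph_{22}-\M P_{22}}_F^2\le C\gamma^2\,\cR(\M P,d).$$
\end{theorem}

Two examples show the scope of the theorem. In both, $\gamma$ is bounded, $p\ge p^*$ and $d=np\ge1$.
\begin{enumerate}
\item If $\rank(\M P)\le K$, the bound is of order $Kp/n$. It is negligible relative to $p^2$ as soon as $np/K\to\infty$, however small $n/N$ is. In comparison, even for constant $p^*$, the bound \eqref{eq:old} is nontrivial only if $n\gg N^{2/3}$. The nonzero eigenvalues may be arbitrarily small, and the sample may miss entire communities.
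\item Let $P_{ij}=pf(\xi_i,\xi_j)$ for arbitrary points $\xi_i\in[0,1]^r$, where $f$ is symmetric with values in $[0,1]$ and the functions $f(\cdot,y)$ lie in a fixed $\alpha$-H\"older ball. Piecewise Taylor expansion in the first argument gives a rank-$k$ approximation with entrywise error $O(pk^{-\alpha/r})$. The bound is then of order $p^2(np)^{-2\alpha/(2\alpha+r)}$. This is the rate that \citet{xu2018} proves for singular value thresholding on a fully observed network of $n$ nodes.
\end{enumerate}

The observed blocks do not change the order of the bound.

\begin{coro}\label{coro:full}
In the setting of Theorem~\ref{thm:main}, the estimator of Section~\ref{sec:other} satisfies $N^{-2}\E\norm{\Ph-\M P}_F^2\lesssim\gamma^2\cR(\M P,d)$.
\end{coro}

We next show that Theorem~\ref{thm:main} is sharp for every spectral profile. For $p\in(0,1]$ and $p=\mu_1\ge\mu_2\ge\dots\ge\mu_N\ge0$, define
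$$\mathcal P(p,\mu)=\big\{\M P=\M P^\top\in[0,p]^{N\times N}:\ \sigma_l(\M P)\le N\mu_l\text{ for all }l\big\}.$$
The constraint for $l=1$ holds automatically.

\begin{theorem}\label{thm:minimax}
Let $S$ be uniform and $2\le n\le N/2$. For all $p$ and $\mu$, with universal constants,
$$\inf_{\tilde{\M P}_{22}}\ \sup_{\M P\in\mathcal P(p,\mu)}\frac1{N^2}\E\norm{\tilde{\M P}_{22}-\M P_{22}}_F^2\ \sim\ \psi(p,\mu):=\min\Big\{p^2,\ \sum_{l=1}^N\min\Big(\mu_l^2,\frac pn\Big)\Big\},$$
where the infimum is over all estimators based on $(S,\M A_{\mathrm{obs}})$. The rate is attained by Algorithm~\ref{algo:TLE} with $d=np$ if $np\ge1$, and by the zero matrix otherwise. In particular, for every $1\le K\le N$, the minimax rate over models of rank at most $K$ with entries at most $p$ is $\min\{p^2,Kp/n\}$.
\end{theorem}

The algorithm does not use $\mu$. The next result removes the need to know $p$ as well.

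\begin{theorem}\label{thm:adapt}
Let $S$ be uniform. For every $\M P$, Algorithm~\ref{algo:TLE} with $d=\hat d$ from \eqref{eq:dhat} satisfies
$$\frac1{N^2}\,\E\norm{\Ph_{22}-\M P_{22}}_F^2\lesssim\cR(\M P,\ n\rho+\log N).$$
\end{theorem}

One estimator therefore attains the rate of Theorem~\ref{thm:minimax} on all classes $\mathcal P(p,\mu)$ with $np\ge\log N$. Its bound also depends on the largest expected degree instead of the largest entry, which is an improvement for networks with small dense groups.

We finally consider a fixed sample, which is the setting of \citet{chan2023}. Without randomization, some condition must tie the unsampled nodes to the sampled ones. Their assumptions include the following two.

\begin{ass}[Rank preserved by the sample]\label{ass:rank}
$\rank(\M P_{11})=\rank(\M P)=K\ge1$.
\end{ass}
\begin{ass}[Strong signal]\label{ass:signal}
$\sigma_K(\M P_{11})\gtrsim np^*$ and $\sigma_K(\M P)\gtrsim Np^*$.
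\end{ass}

\begin{rem}\label{rem:eta}
Since $K\sigma_K(\M P)^2\le(Np^*)^2$, Assumption~\ref{ass:signal} forces $K$ to be bounded. We use instead the quantity $\eta=(n/N)\norm{\M P_{11}^+\M P_{12}}^2$. Under \ref{ass:rank}, it depends only on $S$ and the column space of $\M P$, and not on the eigenvalues. Assumption~\ref{ass:signal} implies $\eta\lesssim1$, because $\norm{\M P_{12}}\le\sqrt{nN}p^*$.
\end{rem}

\begin{theorem}\label{thm:fixed}
Let $S$ be fixed and assume \ref{ass:rank}.
\begin{enumerate}
\item[(a)] If $Np^*\gtrsim\log N$ and $d\ge\max\{1,np^*\}$, then with probability at least $1-3n^{-2}$, Algorithm~\ref{algo:TLE} satisfies
$$\norm{\Ph_{22}-\M P_{22}}_F\lesssim(1+\eta)\frac Nn\sqrt{Kd}.$$
\item[(b)] If \ref{ass:signal} holds and $np^*\gtrsim\log n$, then with probability tending to one as $n\to\infty$, the rank-$K$ LE and SE estimators both satisfy
$$\norm{\Ph_{22}-\M P_{22}}_F\lesssim N\sqrt{Kp^*/n}.$$
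\end{enumerate}
\end{theorem}

Here SE is taken in the form given by \citet[Section 2.3]{chan2023}. It equals $\M A_{12}^\top\M B^+\M A_{12}$, where $\M B$ consists of the first $n$ columns of the rank-$K$ truncated SVD of $\M A_{\mathrm{obs}}$. Part (b) is smaller than the first term of \eqref{eq:old} by the factor $\sqrt K\,N/n$ and has no second term. It extends the rate of \citet{kumar2026} to fixed samples, to entries of unequal order, and to SE.

\section{DISCUSSION}

Random egocentric sampling is enough by itself for spectral imputation to work. A thresholded form of LE adapts to the spectrum of an arbitrary probability matrix, and under uniform sampling no estimator has a better worst-case rate on any of the classes $\mathcal P(p,\mu)$.

Several questions remain. Our lower bound is for uniform sampling, and we do not know whether the factor $\gamma^2$ is necessary when $\gamma$ grows. The data-driven threshold is shown to be optimal only for $np\ge\log N$. Subclasses with more structure than spectral decay, such as block models or H\"older graphons, may admit faster rates. Designs that depend on the realized links are not covered. Finally, this study is theoretical, and we have not optimized or calibrated the constant $\kappa$.

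\appendix
\section{Proofs}\label{sec:proofs}

The proofs use some further notation.
\begin{itemize}
\item $\Pb=\E\M A$ is $\M P$ with its diagonal set to zero.
\item $\norm{\M X}_4=\norm{\M X^*\M X}_F^{1/2}$ is the Schatten $4$-norm. H\"older's inequality gives $\norm{\M X\M Y}_F\le\norm{\M X}_4\norm{\M Y}_4$.
\item $\Phi_\tau(\M M)=\sum_l\min\{\sigma_l(\M M)^2,\tau^2\}$.
\item Sums over $i\ne j$ run over ordered pairs.
\end{itemize}
By the Eckart--Young theorem,
\begin{equation}\label{eq:EY}
\Phi_\tau(\M M)\le\tau^2\rank(\M L)+\norm{\M M-\M L}_F^2\quad\text{for every }\M L,
\end{equation}
with equality for $\M L=\M M_\tau$.

In the first three lemmas, $\M G$ is the adjacency matrix of a graph on $t\ge2$ nodes with independent edges and no loops.

\begin{lemma}[{\citet[Theorem 1.1]{le2017}}]\label{lem:llv}
Let $d_*=t\max_{ij}\E G_{ij}$. With probability at least $1-t^{-2}$, the following holds. If $\M G'$ is obtained by deleting the edges incident to any set of at most $10t/d_*$ nodes, and $d'$ is its maximum degree, then $\norm{\M G'-\E\M G}\le C(\sqrt{d_*}+\sqrt{d'})$ for a universal constant $C$.
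\end{lemma}

\begin{lemma}[{\citet[Corollary 3.12 and Remark 3.13]{bvh2016}}]\label{lem:bvh}
There is a universal constant $C_1$ such that, if all expected degrees are at most $d$, then $\PP(\norm{\M G-\E\M G}>5\sqrt d+x)\le te^{-x^2/C_1}$ for all $x\ge0$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $d\ge\max\{1,d_*\}$, and obtain $\M B$ from $\M G$ by deleting the edges incident to nodes of degree greater than $12d$. Then $\norm{\M B-\E\M G}\le C_0\sqrt d$ with probability at least $1-2t^{-2}$, for a universal constant $C_0$.
\end{lemma}

\begin{proof}
Let $s=\lceil t/d\rceil$. If at least $s$ nodes have degree greater than $12d$, then some set of $s$ nodes meets more than $6ds$ edges. For a fixed set, this count is a sum of independent Bernoulli variables with mean at most $ds$. By Chernoff's bound it exceeds $6ds$ with probability at most $2^{-6ds}\le2^{-6t}$. There are at most $2^t$ sets. Hence, with probability at least $1-2^{-5t}\ge1-t^{-2}$, fewer than $t/d$ nodes are trimmed. Now apply Lemma~\ref{lem:llv} with $d'\le12d$.
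\end{proof}

From now on, $\kappa$ is any fixed constant with $\kappa\ge2\max\{C_0+1,\,5+\sqrt{C_1}\}$.

\begin{lemma}\label{lem:svt}
If $\norm{\M B-\M M}\le\tau/2$ and $\hat K=\rank(\M B_\tau)$, then
$$\hat K\le\rank(\M M),\qquad\hat K\tau^2\le4\Phi_\tau(\M M),\qquad\norm{\M B_\tau-\M M}_F^2\le12\Phi_\tau(\M M).$$
\end{lemma}

\begin{proof}
Weyl's inequality gives $\sigma_l(\M M)>\tau/2$ for $l\le\hat K$, which proves the first two claims. Since $\norm{\M B_\tau-\M M}\le3\tau/2$, inequality \eqref{eq:EY} with $\M L=\M B_\tau-\M M_\tau$ yields
\[\norm{\M B_\tau-\M M}_F^2\le\tfrac94\Phi_\tau(\M B_\tau-\M M)\le\tfrac94\big(\hat K\tau^2+\Phi_\tau(\M M)\big)\le12\Phi_\tau(\M M).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\M X=(\M M-z\M I)^{-1}\M Q$. Since $(\M M-z\M I)^{-1}=(\M M+z\M I)(\M M^2+\tau^2\M I)^{-1}$, the entrywise imaginary part of $\De$ is
$$-\tau\M Q^\top(\M M^2+\tau^2\M I)^{-1}\M Q=-\tau\M X^*\M X.$$
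Therefore
\begin{equation}\label{eq:ward}
\norm{\M X}_4^2\le\norm\De_F/\tau.
\end{equation}
Put $\M Z=\M B-\M M+z\M I$, so that $\M M-z\M I=\M B-\M Z$ and $\norm{\M Z}\le3\tau/2$. The matrices $\Pj=\M B\M F$ and $\Pj'=\M F\M B$ are orthogonal projections. Also $\M B\M F\M B=\M B_\tau$ and $\norm{\M F}\le1/\tau$.

(a) We have $\M Q=(\M M-z\M I)\M X$ and $\M Q^\top=\M X^\top(\M M-z\M I)$. Hence $\M Q^\top\M F\M Q-\M R=\M X^\top\M Y\M X-\De$, where
\begin{align*}
\M Y&=(\M B-\M Z)\M F(\M B-\M Z)-(\M B-\M Z)\\
&=(\M B_\tau-\M B)+\big[(\M I-\Pj)\M Z(\M I-\Pj')-\Pj\M Z\Pj'\big]+\M Z\M F\M Z.
\end{align*}
The two matrices in the bracket have orthogonal column spaces and orthogonal row spaces, so the bracket has norm at most $\norm{\M Z}$. Thus $\norm{\M Y}\le(1+\frac32+\frac94)\tau\le5\tau$. By \eqref{eq:ward}, $\norm{\M X^\top\M Y\M X}_F\le\norm{\M Y}\norm{\M X}_4^2\le5\norm\De_F$.

(b) The matrix $\M F(\M M-z\M I)=\Pj'-\M F\M Z$ has rank at most $\hat K$ and norm at most $5/2$. So $\norm{\M F\M Q}_F\le\frac52\hat K^{1/4}\norm{\M X}_4$, and \eqref{eq:ward} gives the claim. For $\M F^\top$, replace $\M B$ by $\M B^\top$.

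(c) Let $v=\hat K^{1/2}\norm{\M E}^2/\tau$. Then $\norm{\M E^\top\M F\M E}_F\le v$. By (b),
$$\norm{\M E^\top\M F\M Q}_F+\norm{\M Q^\top\M F\M E}_F\le2\sqrt{7v\norm\De_F}\le7\norm\De_F+v.$$
Adding these bounds to (a) finishes the proof.
\end{proof}

Call a sample $S$ \emph{$d$-bounded} if $\sum_{s\in S}\bar P_{si}\le d$ for every $i\in[N]$. The next lemma bounds the error for an unsampled pair by a quantity that treats the pair and the sample symmetrically.

\begin{lemma}\label{lem:two}
Let $d\ge1$, $\tau\ge2\sqrt d$ and $z=\mathrm i\tau$. Let $S$ be $d$-bounded, and define $\De$ by \eqref{eq:Delta} from the blocks of $\Pb$. For distinct $i,j\notin S$, put $T=S\cup\{i,j\}$ and $\Ga^{(T)}=\Pb_{TT}(\Pb_{TT}-z\M I)^{-1}$. Then
$$|\Delta_{ij}|^2\le25\tau^2|\Gamma^{(T)}_{ij}|^2,\qquad|\Delta_{ii}|^2\le5\tau^2\big(|\Gamma^{(T)}_{ii}|^2+|\Gamma^{(T)}_{ij}|^2\big).$$
Moreover, $\tau^2\norm{\Ga^{(T)}}_F^2\le\Phi_\tau(\Pb_{TT})$ for every $T\subset[N]$.
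\end{lemma}

\begin{proof}
Each column of $\Pb_{12}$ has squared length at most $d$, and $\norm{(\Pb_{11}-z\M I)^{-1}}\le1/\tau$. So every entry of $\De$ has modulus at most $1+d/\tau\le\tau$.

Let $J=\{i,j\}$ and $\M D=\De_{JJ}$, and drop the superscript $T$. By the block inversion formula, the $J\times J$ block of $(\Pb_{TT}-z\M I)^{-1}$ is $(\M D-z\M I)^{-1}$. Since $\Ga=\M I+z(\Pb_{TT}-z\M I)^{-1}$,
$$\Ga_{JJ}=\M I+z(\M D-z\M I)^{-1}=\M D(\M D-z\M I)^{-1}.$$
The first expression gives $\Gamma_{ij}=-z\Delta_{ij}/\det(\M D-z\M I)$, and $|\det(\M D-z\M I)|\le(2\tau)^2+\tau^2$. This proves the first bound. The second expression gives $\Delta_{ii}=\Gamma_{ii}(\Delta_{ii}-z)+\Gamma_{ij}\Delta_{ji}$, and the Cauchy--Schwarz inequality proves the second bound. Finally, $\tau^2\norm\Ga_F^2$ is the sum of $\tau^2\lambda^2/(\lambda^2+\tau^2)\le\min\{\lambda^2,\tau^2\}$ over the eigenvalues $\lambda$ of $\Pb_{TT}$.
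\end{proof}

\begin{lemma}\label{lem:design}
Assume \ref{ass:design}. For $|T|=n+2$, let $\nu^*(T)$ be the largest value of $\nu$ on the $n$-element subsets of $T$. For all nonnegative numbers $w_{ij}$,
\begin{equation}\label{eq:swap}
\sum_{|T|=n+2}\nu^*(T)\sum_{i\ne j\in T}w_{ij}\le\gamma^2\,\E\sum_{i\ne j\in S^c}w_{ij}.
\end{equation}
Moreover, $\PP(J\subset S)\le(2\gamma n/N)^{|J|}$ for $|J|\in\{1,2\}$.
\end{lemma}

\begin{proof}
Any two $n$-element subsets of $T$ differ by at most two exchanges, so $\nu^*(T)\le\gamma^2\nu(T\setminus\{i,j\})$. Reindexing the sum by $S=T\setminus\{i,j\}$ gives \eqref{eq:swap}.

Let $a=|J|$. Compare each $S\supset J$ with the $\binom{m+a}a$ samples $S'\supset S\setminus J$. Each satisfies $\nu(S)\le\gamma^a\nu(S')$, and each $S'$ arises from at most $\binom na$ sets $S$. Hence $\PP(J\subset S)\le\gamma^a\binom na/\binom{m+a}a\le(\gamma n/m)^a$. This proves the claim for $n\le N/2$. For $n>N/2$ it is trivial.
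\end{proof}

Theorems~\ref{thm:main} and \ref{thm:adapt} both follow from the next proposition.

\begin{prop}\label{prop:core}
Assume \ref{ass:design}, and run Algorithm~\ref{algo:TLE} with a fixed $d\ge\max\{1,n\rho\}$. Let $\mathcal E_d$ be the event that $S$ is $d$-bounded and $\norm{\M B-\Pb_{11}}\le\tau/2$. Then
$$\E\big[\norm{\Ph_{22}-\M P_{22}}_F^2\,1_{\mathcal E_d}\big]\lesssim\gamma^2N^2\cR(\M P,d).$$
\end{prop}

\begin{proof}
Write $\cR=\cR(\M P,d)$ and let $k$ attain the minimum in its definition. Let $\M P=\sum_l\lambda_lu_lu_l^\top$ be an eigendecomposition with $|\lambda_l|$ nonincreasing. Set $\M L=\sum_{l\le k}\lambda_lu_lu_l^\top$ and $\M H=\Pb-\M L$. By the Cauchy--Schwarz inequality,
$$L_{ii}^2\le\Big(\sum_l\lambda_l^2u_l(i)^2\Big)\sum_{l\le k}u_l(i)^2.$$
The first factor equals $\sum_jP_{ij}^2\le N\rho+1\le2Nd/n$. Hence $\sum_iL_{ii}^2\le2kNd/n$. We have $H_{ii}=-L_{ii}$, and $\M H$ agrees with $\M P-\M L$ off the diagonal. Therefore
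\begin{equation}\label{eq:budget}
\frac{N^2}{n^2}k\tau^2+\frac Nn\sum_iH_{ii}^2+\sum_{i\ne j}H_{ij}^2\le(\kappa^2+2)N^2\cR.
\end{equation}
The diagonal contributes at most $\sum_iP_{ii}^2\le2\sum_iL_{ii}^2+2\norm{\M P-\M L}_F^2\le4N^2\cR$ to the loss. Truncation to $[0,1]$ can only reduce the error of an entry. It thus suffices to bound the off-diagonal error of the matrix in Step 3.

Condition on $(S,\M A_{11})$, which determines $\mathcal E_d$, and suppose that $\mathcal E_d$ holds. We apply Lemma~\ref{lem:stable} to the blocks of $\Pb$, so that $\M Q=\Pb_{12}$ and $\M F$ is symmetric. The columns $a_i$ of $\M A_{12}$ are independent and have independent entries. Their means are the columns $q_i$ of $\M Q$. Put $e_i=a_i-q_i$. For $i\ne j$,
$$a_i^\top\M Fa_j=q_i^\top\M Fq_j+e_i^\top\M Fq_j+q_i^\top\M Fe_j+e_i^\top\M Fe_j.$$
The last three terms are centered and uncorrelated, and their variances add up to at most
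$$\sum_{s\in S}P_{si}(\M Fq_j)_s^2+\sum_{s\in S}P_{sj}(\M Fq_i)_s^2+\sum_{s,t\in S}F_{st}^2P_{si}P_{tj}.$$
Sum over $i\ne j\in S^c$, using $\sum_{i\notin S}P_{si}\le Nd/n$. With $v=(Nd/n)\hat K^{1/2}/\tau$, Lemma~\ref{lem:stable}(b) bounds the total variance by
$$\frac{2Nd}n\norm{\M F\M Q}_F^2+\Big(\frac{Nd}n\Big)^2\frac{\hat K}{\tau^2}\le14v\norm\De_F+v^2\le7\norm\De_F^2+8v^2.$$
Since $d\le\tau^2/4$, Lemma~\ref{lem:svt} gives $v^2\le\frac14(N/n)^2\Phi_\tau(\Pb_{11})$. By Lemma~\ref{lem:stable}(a), the total squared bias is at most $36\norm\De_F^2$. The expected off-diagonal loss on $\mathcal E_d$ is therefore at most $43\,\mathcal I+2\,\mathcal{II}$, where
$$\mathcal I=\E\big[\norm\De_F^2\,1\{S\text{ is $d$-bounded}\}\big],\qquad\mathcal{II}=\frac{N^2}{n^2}\,\E\,\Phi_\tau(\Pb_{11}).$$

\paragraph{Upper bound of term $\mathcal I$.} Write
$$\norm\De_F^2=\sum_{i\ne j\in S^c}\Big(|\Delta_{ij}|^2+\frac{|\Delta_{ii}|^2}{m-1}\Big).$$
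Apply Lemma~\ref{lem:two} to each term, drop the indicator, and reindex by $T=S\cup\{i,j\}$. With $\beta=30+5(n+1)/(m-1)$, this gives
$$\mathcal I\le\tau^2\sum_T\nu^*(T)\sum_{i\ne j\in T}\Big(30|\Gamma^{(T)}_{ij}|^2+\frac{5|\Gamma^{(T)}_{ii}|^2}{m-1}\Big)\le\beta\sum_T\nu^*(T)\,\Phi_\tau(\Pb_{TT}).$$
By \eqref{eq:EY},
$$\Phi_\tau(\Pb_{TT})\le k\tau^2+\norm{\M H_{TT}}_F^2=\sum_{i\ne j\in T}w_{ij},\qquad w_{ij}=\frac{k\tau^2}{(n+2)(n+1)}+\frac{H_{ii}^2}{n+1}+H_{ij}^2.$$
If $n\le N/2$, then $\beta\le45$, and \eqref{eq:swap} and \eqref{eq:budget} give
$$\mathcal I\le45\gamma^2\sum_{i\ne j\in[N]}w_{ij}\lesssim\gamma^2N^2\cR.$$
If $n>N/2$, then \eqref{eq:swap} with all weights equal to one gives
$$\beta\sum_T\nu^*(T)\le\frac{\beta\gamma^2m(m-1)}{(n+2)(n+1)}\le35\gamma^2.$$
Hence $\mathcal I\le35\gamma^2(k\tau^2+\norm{\M H}_F^2)\lesssim\gamma^2N^2\cR$ in this case too.

\paragraph{Upper bound of term $\mathcal{II}$.} By \eqref{eq:EY}, Lemma~\ref{lem:design} and \eqref{eq:budget},
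\[\mathcal{II}\le\frac{N^2}{n^2}\Big(k\tau^2+\frac{2\gamma n}N\sum_iH_{ii}^2+\frac{4\gamma^2n^2}{N^2}\sum_{i\ne j}H_{ij}^2\Big)\lesssim\gamma^2N^2\cR.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $d\ge np^*$, we have $d\ge n\rho$ and every sample is $d$-bounded. Lemma~\ref{lem:conc}, applied conditionally on $S$, gives $\PP(\mathcal E_d^c)\le2n^{-2}$. The loss never exceeds $N^2$, and $\cR(\M P,d)\ge n^{-2}$. So $\mathcal E_d^c$ contributes at most $2N^2\cR(\M P,d)$ to the risk. Proposition~\ref{prop:core} bounds the rest.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:full}]
Condition on $S$, and take $k$ and $\M L$ as in the proof of Proposition~\ref{prop:core}. Let $\M P^\circ$ and $\M L^\circ$ be $\M P$ and $\M L$ with the $(2,2)$ block replaced by zeros. Then $\rank(\M L^\circ)\le2k$.

Put $d'=Nd/n\ge\max\{1,Np^*\}$ and $\tau'=\kappa\sqrt{d'}$. By Lemma~\ref{lem:conc}, with probability at least $1-2N^{-2}$, the trimmed $N\times N$ matrix is within $C_0\sqrt{d'}+1\le\tau'/2$ of $\M P^\circ$ in spectral norm. On this event, Lemma~\ref{lem:svt} and \eqref{eq:EY} bound the squared error on the observed blocks by
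$$12\big(2k\kappa^2Nd/n+\norm{\M P-\M L}_F^2\big)\lesssim N^2\cR(\M P,d).$$
The complementary event contributes at most $2\le2N^2\cR(\M P,d)$. Theorem~\ref{thm:main} covers the missing block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $s_l=\min\{\mu_l^2,p/n\}$. If $np<1$, then $\psi(p,\mu)=p^2$, which the zero matrix attains. If $np\ge1$, the choice $k=\#\{l:\mu_l^2\ge p/n\}\ge1$ gives $\cR(\M P,np)\le\sum_ls_l$, and the choice $k=1$ gives $\cR(\M P,np)\le2p^2$. The upper bound now follows from Theorem~\ref{thm:main}.

The lower bound uses Assouad's method \citep{tsybakov2009} through two standard facts. First, the Kullback--Leibler divergence of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(b)$ is at most $(a-b)^2/(b(1-b))$. Second, if two laws have divergence at most $1$, their total variation distance is at most $1/\sqrt2$ by Pinsker's inequality. For real numbers $\theta_0,\theta_1$, every estimator $\hat\theta$ then satisfies
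\begin{equation}\label{eq:twopoint}
\tfrac12\E_0(\hat\theta-\theta_0)^2+\tfrac12\E_1(\hat\theta-\theta_1)^2\ge\tfrac14\big(1-\tfrac1{\sqrt2}\big)(\theta_0-\theta_1)^2\ge\tfrac1{16}(\theta_0-\theta_1)^2.
\end{equation}

\paragraph{The first singular value.} Let $\delta=\frac14\min\{1,(np)^{-1/2}\}$. For $\omega\in\{\pm1\}^N$, set
$$P_{ij}=\tfrac p4(1+\delta\omega_i)(1+\delta\omega_j).$$
These matrices have rank one and entries in $[9p/64,25p/64]$. They belong to $\mathcal P(p,\mu)$ and satisfy $P_{ij}(1-P_{ij})\ge p/12$.

Fix $S$ and distinct $i,j\notin S$. Flipping $\omega_i$ changes $P_{ij}$ by at least $3p\delta/8$. It changes $n$ observed edge probabilities, each by at most $5p\delta/8$, so the divergence is at most $12n(5p\delta/8)^2/p\le1$. Average \eqref{eq:twopoint} over uniform $\omega$, sum over $i\ne j\in S^c$, and average over $S$. The maximal risk is at least
\begin{equation}\label{eq:lb1}
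\frac{m(m-1)}{16}\Big(\frac{3p\delta}8\Big)^2\gtrsim N^2s_1.
\end{equation}

\paragraph{The remaining singular values.} Let $h=\lfloor N/4\rfloor\ge1$. For $k\in[h]$, put $t_k=\theta s_{2k+1}$, where $\theta\in(0,1]$ is chosen so that
$$\sum_{k\le h}t_k=\min\Big\{p^2,\sum_{k\le h}s_{2k+1}\Big\}.$$
Define
$$b_k=\Big\lfloor\frac{Nt_k}{4p^2}\Big\rfloor+1,\qquad a_k=\sqrt{\frac{Nt_k}{64b_k}}\le\frac p4.$$
Since $\sum_kb_k\le N/2$, we can choose disjoint sets $I_1,\dots,I_h$ of sizes $b_1,\dots,b_h$. The set $V$ of remaining nodes has $|V|\ge N/2$. For $\Om\in\{\pm1\}^{[h]\times V}$, define $\M P^{\Om}$ by
$$P^{\Om}_{ij}=P^{\Om}_{ji}=p/2+a_k\Omega_{kj}\qquad(i\in I_k,\ j\in V),$$
with all other entries equal to $p/2$. Every entry $x$ lies in $[p/4,3p/4]$, so $x(1-x)\ge3p/16$.

We first check that $\M P^{\Om}\in\mathcal P(p,\mu)$ whenever $\norm\Om\le8\sqrt N$. Let $\M Z$ be the block of $\M P^{\Om}-\frac p2\M 1\M 1^\top$ with rows in $\bigcup_kI_k$ and columns in $V$. Then $\M Z=\M U\,\mathrm{diag}(\sqrt{Nt_k}/8)\,\Om$, where the columns of $\M U$ are the normalized indicators of the sets $I_k$. Since $t_k$ is nonincreasing, $\sigma_k(\M Z)\le N\sqrt{t_k}\le N\mu_{2k+1}$. The nonzero singular values of $\M P^{\Om}-\frac p2\M 1\M 1^\top$ are those of $\M Z$, each repeated twice. Weyl's inequality for a rank-one perturbation gives
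$$\sigma_l(\M P^{\Om})\le\sigma_k(\M Z)\le N\mu_l\qquad(l\in\{2k,2k+1\}),$$
and $\sigma_l(\M P^{\Om})=0$ for $l>2h+1$. This proves membership.

Now draw $\Om$ uniformly. Comparison with a standard Gaussian matrix gives $\E\norm\Om\le\sqrt{\pi/2}\,(\sqrt h+\sqrt N)\le2\sqrt N$. So $\norm\Om\le4\sqrt N$ with probability at least $1/2$. Flipping one sign changes the norm by at most $2$. Let $\mathcal O_{kj}$ be the set of $\Om$ such that both $\Om$ and its flip at $(k,j)$ have norm at most $8\sqrt N$. This set is invariant under that flip and has probability at least $1/2$.

Fix $i\in I_k$ and $j\in V$. The event $\{i,j\notin S\}$ has probability $m(m-1)/(N(N-1))\ge1/6$. Conditionally on it, flipping $\Omega_{kj}$ affects only the observed pairs $(s,j)$ with $s\in S\cap I_k$. Their expected number is at most $b_kn/(N-2)\le2b_kn/N$. The divergence between the two conditional laws of $(S,\M A_{\mathrm{obs}})$ is therefore at most
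$$\frac{2b_kn}N\cdot\frac{4a_k^2}{3p/16}=\frac{2nt_k}{3p}\le1,$$
while $P_{ij}$ changes by $2a_k$. The maximal risk is at least the average over $\Om$ of the risk at $\M P^{\Om}$ times $1\{\norm\Om\le8\sqrt N\}$. For the entry $(i,j)$, restrict this average to $\mathcal O_{kj}$ and apply \eqref{eq:twopoint}. Summing over entries gives the lower bound
\begin{equation}\label{eq:lb2}
\sum_{k\le h}b_k|V|\cdot\frac12\cdot\frac16\cdot\frac{4a_k^2}{16}\gtrsim N^2\sum_{k\le h}t_k.
\end{equation}

Finally, $s_l$ is nonincreasing and $2h\le N-2\le5h$. Hence
$$\sum_{l\ge3}s_l\le\frac52\sum_{l=3}^{2h+2}s_l\le5\sum_{k\le h}s_{2k+1}.$$
It follows that $\psi(p,\mu)\le2s_1+5\sum_kt_k$. Together with \eqref{eq:lb1} and \eqref{eq:lb2}, this proves the lower bound. For the statement on rank $K$, take $\mu_1=\dots=\mu_K=p$ and $\mu_l=0$ for $l>K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
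Let $D_i=\sum_{s\in S}A_{si}$ and $X_i=\sum_{s\in S}\bar P_{si}$. Both have mean $\theta_i=(n/N)\sum_j\bar P_{ij}$, and $\max_i\theta_i=n\rho$. For real $\lambda$, put $y_s=1+\bar P_{si}(e^\lambda-1)$. Then $\E[e^{\lambda D_i}\mid S]=\prod_{s\in S}y_s$, and $e^{\lambda X_i}\le\prod_{s\in S}y_s$ by convexity. Maclaurin's inequality gives
$$\E\prod_{s\in S}y_s\le\Big(\frac1N\sum_{s=1}^Ny_s\Big)^n\le\exp\{\theta_i(e^\lambda-1)\}.$$
Taking $\lambda=\pm1$ shows that each of the events $\{D_i>2\theta_i+x\}$, $\{X_i>2\theta_i+x\}$ and $\{D_i<\theta_i/2-x\}$ has probability at most $e^{-x}$.

Set $d_0=2n\rho+3\log N$. With probability at least $1-3N^{-2}$, the sample is $d_0$-bounded and
$$n\rho/2-3\log N\le\max_iD_i\le d_0.$$
These inequalities imply $d_0\le\hat d\le18d_0$. Given any $d_0$-bounded $S$, Lemma~\ref{lem:bvh} yields $\norm{\M A_{11}-\Pb_{11}}\le(5+\sqrt{C_1})\sqrt{d_0}$, except with probability at most $ne^{-d_0}\le N^{-2}$.

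When all these events occur, no node is trimmed at any level $d\ge d_0$, and $\mathcal E_d$ holds for every such $d$. Let $\mathcal D$ be the set of powers of two in $[d_0,18d_0]$, which has at most five elements. Writing $\Ph_{22}^{(d)}$ for the output at level $d$, Proposition~\ref{prop:core} gives
\[\E\norm{\Ph^{(\hat d)}_{22}-\M P_{22}}_F^2\le4+\sum_{d\in\mathcal D}\E\big[\norm{\Ph^{(d)}_{22}-\M P_{22}}_F^2\,1_{\mathcal E_d}\big]\lesssim N^2\cR(\M P,n\rho+\log N).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Here we apply Lemma~\ref{lem:stable} to the blocks of $\M P$ itself. Let $\M W=\M P_{11}^+\M P_{12}$. By \ref{ass:rank}, $\M P_{12}=\M P_{11}\M W$ and $\M P_{22}=\M W^\top\M P_{11}\M W$. Hence, for any $\tau>0$,
$$\De=-z\,\M W^\top\M P_{11}(\M P_{11}-z\M I)^{-1}\M W,\qquad\norm\De_F\le\tau\sqrt K\,\eta N/n.$$
We have $Np^*\gtrsim\log N$ in both parts. In (b) this holds because $(\log x)/x$ decreases for $x\ge3$. Lemma~\ref{lem:bvh} thus gives $\norm{\M A-\M P}\lesssim\sqrt{Np^*}$ with probability at least $1-N^{-2}$. On this event, Lemmas~\ref{lem:stable}(c) and \ref{lem:svt} show that every real $\M B$ with $\norm{\M B-\M P_{11}}\le\tau/2$ satisfies
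\begin{equation}\label{eq:fixed}
\norm{\M A_{12}^\top(\M B_\tau)^+\M A_{12}-\M P_{22}}_F\lesssim\sqrt K\Big(\frac{\eta N\tau}n+\frac{Np^*}\tau\Big).
\end{equation}

(a) By Lemma~\ref{lem:conc}, the trimmed matrix satisfies $\norm{\M B-\M P_{11}}\le C_0\sqrt d+1\le\tau/2$ with probability at least $1-2n^{-2}$. Substitute $\tau=\kappa\sqrt d$ and $p^*\le d/n$ in \eqref{eq:fixed}. Step 4 adds at most $\sqrt Np^*\le N\sqrt d/n$ to the error.

(b) By Lemma~\ref{lem:bvh}, $\norm{\M A_{11}-\M P_{11}}\lesssim\sqrt{np^*}$ with probability at least $1-n^{-2}$. For LE, take $\M B=\M A_{11}$. For SE, take $\M B=\hat\Pj\M A_{11}$, where $\hat\Pj$ projects onto the $K$ leading left singular vectors of $\M A_{\mathrm{obs}}$.

We check that $\norm{\M B-\M P_{11}}\lesssim\sqrt{np^*}$ for SE as well. Write $\M P=\M U\boldsymbol\Lambda\M U^\top$, where $\M U$ has $K$ orthonormal columns, and let $\M U_1$ consist of the rows of $\M U$ in $S$. With $\M P_{\mathrm{obs}}=(\M P_{11},\M P_{12})$, we have $\M U_1=\M P_{\mathrm{obs}}\M U\boldsymbol\Lambda^{-1}$ and $\M P_{11}=\M P_{\mathrm{obs}}\M U\M U_1^\top$. By \ref{ass:signal}, $\norm{\M U_1}\le\sqrt{nN}p^*/\sigma_K(\M P)\lesssim\sqrt{n/N}$. Also,
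$$\norm{(\M I-\hat\Pj)\M P_{\mathrm{obs}}}\le\sigma_{K+1}(\M A_{\mathrm{obs}})+\norm{\M A-\M P}\le2\norm{\M A-\M P}.$$
Therefore
$$\norm{\hat\Pj\M A_{11}-\M P_{11}}\le\norm{\M A_{11}-\M P_{11}}+2\norm{\M A-\M P}\norm{\M U_1}\lesssim\sqrt{np^*}.$$

In both cases, choose $\tau=C\sqrt{np^*}$ with $C$ large enough that $\norm{\M B-\M P_{11}}\le\tau/2$. Since $\sigma_K(\M P_{11})\gtrsim np^*\to\infty$, Weyl's inequality gives $\sigma_K(\M B)>\tau\ge\sigma_{K+1}(\M B)$ for large $n$. So $\M B_\tau$ is exactly the matrix inverted by LE or SE, respectively. By Remark~\ref{rem:eta}, $\eta\lesssim1$, and \eqref{eq:fixed} gives the claim.
\end{proof}

\end{document}
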